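\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sub}{\operatorname{Sub}}
\newcommand{\spn}[1]{\langle #1\rangle}

\begin{document}

\title{Approximate Isometries Between Finite Geometric Modular Lattices Are Close to Puncturings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Puncturing a lattice by $t$ dimensions changes every distance by at most $2t$. We prove a converse. Suppose that a map between finite geometric modular lattices changes every distance by at most $s$, and that its image comes within $s$ of every element. Then the map is everywhere within $Cks$ of a puncturing by at most $Cks$ dimensions followed by an exact isometry. Here $C$ is an absolute constant, and $k$ is the size of the largest irreducible factor of height two of the domain ($k=2$ if there is none). For maps between lattices of subspaces over the same finite field, the bound is $Cs$ and no condition on the image is needed. Thus the fundamental theorem of projective geometry is stable under additive errors in the subspace distance, uniformly in the dimension and in the finite field.
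\end{abstract}

\begin{IEEEkeywords}
Lattice schemes, subspace codes, modular lattices, puncturing, approximate isometries.
\end{IEEEkeywords}

\section{Introduction}

In \cite{KK}, error control for random network coding is reduced to the study of codes whose words are subspaces of a vector space over $\F_q$, with the distance
\[ d(A,B)=\dim(A+B)-\dim(A\cap B). \]
Such codes and binary codes can be treated together as subsets of modular lattices \cite{Braun,KS}, which Pai and Rajan \cite{PR} call \emph{lattice schemes}. Two kinds of maps appear in \cite{PR}. A \emph{transform} preserves all distances. A \emph{puncturing} sends $a$ to $a\wedge w$ for a fixed $w$. The distance drop lemma of \cite{PR} says that each punctured dimension costs at most two units of distance, and their Singleton bound follows from it.

The proof of that bound would work with any map into a smaller lattice that changes distances only a little. We ask whether there are other such maps. \emph{Is every map that nearly preserves all distances close to a puncturing followed by a transform?} For a fixed lattice this is trivially so, with an error equal to its height. The question is whether the error can be bounded independently of the lattice.

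Questions of this kind go back to Hyers and Ulam \cite{HU}. The exact isometries used to define equivalence of subspace codes are semilinear, by the fundamental theorem of projective geometry \cite{Tra}. For lattices of subsets, the stability we ask for is essentially Farah's theorem on approximate homomorphisms of Boolean algebras \cite{Farah}. For lattices of subspaces we know of no earlier answer. The closest result is \cite[Theorem 2.3.1]{KLOS}, which corrects a map on points that preserves most lines \emph{exactly}. Our maps need not preserve any incidence exactly, and they need not induce a map on points. Errors of small dimension are studied in \cite{KZ}, for almost additive maps into spaces of forms over a fixed finite field, and in \cite{PoRy}, for elements of a modular lattice that are almost invariant under exact automorphisms.

The contributions of this paper are the following.
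\begin{enumerate}
\item A map between subspace lattices over the same finite field that changes distances by at most $s$ is within $O(s)$ of a puncturing by $O(s)$ dimensions followed by a transform (Theorem \ref{thm_proj}). The constant is absolute, and the order $s$ is optimal. If the map preserves order and the target has no larger dimension, it suffices to bound the \emph{drop} in distance (Corollary \ref{cor_drop}).
\item The same holds for nearly surjective maps between arbitrary finite geometric modular lattices, with $O(ks)$ in place of $O(s)$ (Theorem \ref{thm_main}). Here $k$ depends only on the irreducible factors of height two. The other factors may be arbitrary in number, dimension and field, and may be non-Desarguesian planes.
\item Up to a factor $O(k)$, the Gromov--Hausdorff distance between two such lattices is the number of dimensions that must be punctured to make them isometric (Corollary \ref{cor_GH}).
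\end{enumerate}

We use three ideas from property testing: the linearity test and self-correction of \cite{BLR}, the fourth moment method for Grassmann graphs of \cite{DKKMS,KMS}, and direct product testing \cite{DR}. Lemmas \ref{lem_exp} and \ref{lem_prod} are the versions of the last two that we need, and we prove them in full.

Section \ref{sec_pre} collects facts about lattices, and Section \ref{sec_def} defines approximate transforms. Section \ref{sec_proj} treats lattices of subspaces. Section \ref{sec_gen} treats the general case.

{\it Notations:} All lattices and vector spaces are finite. $\Sub(V)$ is the lattice of subspaces of $V$, and $V^*$ is the dual space. We write $z\perp A$ if the functional $z$ vanishes on $A$. A tuple $X\in V^t$ is also regarded as a linear map $\F_q^t\to V$, and $\spn X$ is its span. Points and lines of a vector space are its subspaces of dimension one and two. Constants implied by $O(\cdot)$ are absolute, and $a\approx b$ means $d(a,b)=O(s)$.

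\section{Preliminaries on Lattices}\label{sec_pre}

We follow \cite{Birk}. Let $L$ be a modular lattice with least element $\hat0$, greatest element $\hat1$ and height function $h$. Put
\[ d(a,b)=h(a\vee b)-h(a\wedge b),\qquad \delta(a,b)=h(a\vee b)-h(b)=h(a)-h(a\wedge b). \]
Then $d$ is a metric of diameter $h(\hat1)$. It does not change when the order is reversed, and it is additive over direct products. Join and meet are $1$-Lipschitz in each argument. The quantity $\delta(a,b)$ vanishes exactly when $a\le b$, and it satisfies the triangle inequality. Moreover,
\begin{gather}
d(a,b)=2\delta(a,b)+h(b)-h(a),\label{eq_d}\\
\delta(a\vee b,c)\le\delta(a,c)+\delta(b,c),\qquad \delta(c,a\wedge b)\le\delta(c,a)+\delta(c,b).\label{eq_sub}
\end{gather}
The lattice is \emph{geometric} if every element is a join of atoms.

\begin{theorem}[{\cite[Ch.~IV]{Birk}}, with Wedderburn's theorem]\label{thm_str}
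A finite geometric modular lattice is a direct product of irreducible factors. Each factor is a two-element chain, a lattice of height two with at least three atoms, the lattice of a projective plane, or $\Sub(\F_q^n)$ with $n\ge4$.
\end{theorem}

An element is \emph{central} if each of its coordinates in this product is $\hat0$ or $\hat1$. In $\Sub(\F_q^n)$, an element has at most $2q^n$ others at distance one. From this and the usual estimates for Gaussian numbers,
\begin{equation}\label{eq_count}
\log_q|\Sub(\F_q^n)|=n^2/4+O(n),\qquad \log_q|B|=O(\rho n)\ \text{ if $B\subseteq\Sub(\F_q^n)$ has diameter }\rho .
\end{equation}
We also use two classical results.

\begin{theorem}[Fundamental theorem of projective geometry, {\cite[Theorem 2.26]{Artin}}]\label{thm_ft}
Let $E,E'$ be $\F_q$-spaces with $\dim E\ge3$. An injective map from the points of $E$ to those of $E'$ that takes every line onto a line is induced by an injective semilinear map. Two injective semilinear maps on a space of dimension at least two that induce the same map on points differ by a scalar.
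\end{theorem}

\begin{theorem}[Linearity test, \cite{BLR}]\label{thm_blr}
Let $\phi$ be a map between finite abelian groups. If $\phi(x+y)=\phi(x)+\phi(y)$ fails for a fraction $\varepsilon<1/6$ of the pairs $(x,y)$, then $\phi$ differs from a homomorphism on a fraction at most $2\varepsilon$ of its domain.
\end{theorem}

\begin{lemma}\label{lem_cen}
Let $u$ be an element of a geometric modular lattice. If any two complements of $u$ are within distance $\rho$, then $u$ is within distance $\rho$ of a central element.
\end{lemma}
\begin{IEEEproof}
Distances add over the factors. So it suffices to show that an element $u$ of height $m$ in an irreducible factor of height $n$ has two complements at distance at least $\min(m,n-m)$. We may assume $0<m<n$. If $n\le3$, the minimum is $1$, and $u$ has two different complements. In $\Sub(\F_q^n)$, take a complement $v$ and the graph of a linear map $v\to u$ of maximal rank.
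\end{IEEEproof}

The next lemma writes an arbitrary element in terms of a bounded number of random ones.

\begin{lemma}\label{lem_poly}
There is a lattice polynomial $p$ in $40$ variables with the following property. Every irreducible geometric modular lattice $L$ of height $n\ge3$ carries a probability distribution $\mu$ such that each $a\in L$ equals $p(x^1,\dots,x^{40})$ for some jointly distributed random elements $x^j$, each with law at most $2\mu$.
\end{lemma}
\begin{IEEEproof}
Let $m=\lfloor n/3\rfloor$, and let $\mu$ be uniform on the elements of height $m$. Every element is a join of five elements of height at most $m$, and each of those is a meet of two elements of height $m$.

Let $x$ have height $m$. Choose $a_1,a_3$ of height $m$ uniformly, subject to $x,a_1,a_3$ being independent. Choose $a_2$ uniformly among the common complements of $x$ and $a_1$ in $[\hat0,x\vee a_1]$, and choose $a_4$ in the same way from $a_3$. Then $x=(a_1\vee a_2)\wedge(a_3\vee a_4)$.

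Each $a_j$ is uniform on the elements of height $m$ whose meet with $x$ is $\hat0$. In $\Sub(\F_q^n)$ this follows by symmetry, and these elements have $\mu$-measure at least $1-q^{2m-n}\ge1/2$. In a plane it holds because all lines have the same number of points, and the measure is at least $6/7$.
\end{IEEEproof}

\section{Approximate Transforms}\label{sec_def}

\begin{definition}
Let $s\ge0$ be an integer. A map $f:L\to L'$ between modular lattices is an \emph{$s$-transform} if
\[ |d(f(a),f(b))-d(a,b)|\le s\quad\text{for all }a,b\in L. \]
It is an \emph{$s$-equivalence} if, in addition, every element of $L'$ is within distance $s$ of $f(L)$.
\end{definition}

An $s$-equivalence has an \emph{approximate inverse} $g$, obtained by choosing $g(y)$ with $d(f(g(y)),y)\le s$. It is a $3s$-equivalence, and $g(f(a))\approx a$. In particular, the heights of $L$ and $L'$ differ by $O(s)$.

\begin{definition}
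A map $f:L\to L'$ is \emph{$\rho$-close to a puncturing} if there are $w\in L$ with $h(w)\ge h(\hat1)-\rho$ and an isometry $\iota$ of $[\hat0,w]$ onto an interval of $L'$ such that
\[ d\big(f(a),\iota(a\wedge w)\big)\le\rho\quad\text{for all }a\in L. \]
\end{definition}

Such a map is a $4\rho$-transform, because $d(a,a\wedge w)\le\rho$. So no converse can give a bound of smaller order than $s$.

\begin{example}
For each $a\in\Sub(V)$, let $f(a)$ be an arbitrary subspace of $a$ of dimension $\max(\dim a-t,0)$. Then $f$ is a $2t$-transform. It sends every point to $\hat0$, and in general it preserves neither order nor adjacency.
\end{example}

\begin{lemma}\label{lem_hom}
Let $f$ be an $s$-transform with $f(\hat0)\approx\hat0$. Then for all $a,b$,
\[ h(f(a))=h(a)+O(s),\qquad f(a\vee b)\approx f(a)\vee f(b),\qquad f(a\wedge b)\approx f(a)\wedge f(b). \]
\end{lemma}
\begin{IEEEproof}
The first claim holds because $h(a)=d(a,\hat0)$. By (\ref{eq_d}), $f$ then preserves $\delta$ up to $O(s)$. Hence $f(a)\vee f(b)$ and $f(a\vee b)$ both have height $h(a\vee b)+O(s)$. By (\ref{eq_sub}), $\delta(f(a)\vee f(b),f(a\vee b))=O(s)$. Now (\ref{eq_d}) gives the second claim, and the third is dual.
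\end{IEEEproof}

\section{Projective Lattices}\label{sec_proj}

An approximate transform $f:\Sub(V)\to\Sub(W)$ may carry no information on the points of $V$, so we recover a collineation statistically. If $f$ were induced by a linear bijection, the event $z\perp f(a)$ would say that $a$ lies in a certain hyperplane determined by $z$. We show that in general such a hyperplane is still visible, as a bias in the probability of this event.

Let $V$ be an $\F_q$-space, let $1\le t<c$, and put $\beta=q^{t-c}$. Let $S:V^t\to[0,1]$ depend only on $\spn X$. Write $\mu$ for its mean, and $\mu_H$ for its mean on $H^t$, where $H$ is a hyperplane of $V$. For $Y\in V^c$ put
\[ \bar S(Y)=\E_M\,S(YM), \]
where $M:\F_q^t\to\F_q^c$ is a uniformly random injective linear map.

\begin{lemma}\label{lem_exp}
Let $Y$ be uniform in $V^c$.
\begin{enumerate}
\item $\bar S(Y)$ has mean $\mu$ and variance at most $\beta\mu$.
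\item $\sum_H(\mu_H-\mu)^2\le q^t\mu$.
\item Suppose that $\beta=\theta^3$ with $\theta\le q^{-5}$, that $\mu\le\beta$, and that $\mu_H\le\beta$ for all $H$. Then $\Pr[\bar S(Y)>3\theta]\le2\theta\beta\mu$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Fix a nontrivial additive character $\chi$ of $\F_q$. The characters of $V^t$ are $\chi_Z(X)=\chi(\sum_i\zeta_i(x_i))$, where $Z=(\zeta_i)\in(V^*)^t$. Since $S$ is invariant under $\mathrm{GL}_t(\F_q)$, its Fourier coefficient at $Z$ depends only on $P=\spn Z$. Call it $\hat S(P)$. Let $\phi^t_P$ be the sum of the $\chi_Z$ with $\spn Z=P$. For $\dim P=j$, this sum has $N_t(j)=\prod_{i<j}(q^t-q^i)$ terms.

We have $\chi_Z(YM)=\chi_{Z'}(Y)$, where $Z'$ is uniform among the $c$-tuples that span $P$. Therefore
\[ S=\sum_P\hat S(P)\phi_P^t,\qquad \bar S=\sum_P\hat S(P)\frac{N_t(\dim P)}{N_c(\dim P)}\phi_P^c . \]
So the squared $L^2$ norm of a term with $\dim P=j$ is multiplied by $N_t(j)/N_c(j)\le\beta^j$. As $\E S^2\le\mu$, this proves 1). It also gives $\bar S=\mu+\Lambda+R$, where $\Lambda$ collects the terms with $j=1$ and
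\[ \eta:=\E\Lambda^2\le\beta\mu,\qquad \E R^2\le\beta^2\mu . \]

If $P$ is the annihilator of $H$, then $\phi_P^t=q^t\mathbf 1_{H^t}-1$. Hence $\hat S(P)=(\mu_H-\mu)/(q^t-1)$, and Parseval's identity gives 2).

For 3), let $\xi$ run over representatives of the $m=(q^c-1)/(q-1)$ points of $\F_q^c$. Then
\[ \Lambda(Y)=\sum_\xi g(Y\xi),\qquad g(v)=\sum_{\zeta\ne0}\hat g(\zeta)\chi(\zeta(v)),\qquad \hat g(\zeta)=\frac{\mu_{\ker\zeta}-\mu}{q^c-1}. \]
The function $g$ is real, has mean zero and is invariant under nonzero scalars. We have $\eta=m\E g^2$ and $|\hat g|\le\beta/(m(q-1))$. Also $\E[S\mid x_1=v]=\mu+g(v)(q^c-1)/(q^t-1)$, so $|g|\le\beta$.

Expand $\E\Lambda^4$ as a sum over quadruples of points. A term vanishes if one of its points is outside the span of the other three. The remaining quadruples are of three kinds.
\begin{itemize}
\item Those of rank one contribute $m\E g^4\le\beta^2\eta$.
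\item There are at most $2m^2(q+1)^2$ of rank two. Each splits into two pairs of distinct points, so its term is at most $(\E g^2)^2$ by the Cauchy--Schwarz inequality. They contribute at most $5q^2\eta^2\le5q^2\beta^2\eta$.
\item There are at most $m^3(q-1)^2$ of rank three. Each term equals
\[ \E\,g(v_1)g(v_2)g(v_3)g(v_1+v_2+v_3)=\sum_\zeta\hat g(\zeta)^4\le(\max\hat g^2)\,\E g^2 . \]
They contribute at most $\beta^2\eta$.
\end{itemize}
Thus $\E\Lambda^4\le(2+5q^2)\beta^3\mu$. Since $2+5q^2\le q^5\le1/\theta$, Markov's inequality bounds each of $\Pr[|\Lambda|>\theta]$ and $\Pr[|R|>\theta]$ by $\theta\beta\mu$. As $\mu\le\theta$, this proves 3).
\end{IEEEproof}

In the next result the target field may be slightly larger than the source field. This is needed in Section \ref{sec_gen}.

\begin{proposition}\label{prop_core}
There is an absolute constant $C_0$ with the following property. Let $s\ge1$, let $V$ be an $\F_q$-space of dimension $n\ge C_0s$, and let $W$ be an $\F_{q'}$-space with $q\le q'\le q^{1.001}$. Let $f:\Sub(V)\to\Sub(W)$ be an $s$-transform with $\dim f(\hat0)\le s$. Then $q'=q$, and there is a semilinear map $\gamma:V\to W$ with $\dim\ker\gamma=O(s)$ and $f(a)\approx\gamma(a)$ for all $a$. In particular, $f$ is $O(s)$-close to a puncturing.
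\end{proposition}
\begin{IEEEproof}
By Lemma \ref{lem_hom}, after multiplying $s$ by an absolute constant we may assume that
\begin{equation}\label{eq_H}
\Big|\dim\sum_{i=1}^4f(a_i)-\dim\sum_{i=1}^4a_i\Big|\le s
\end{equation}
for all $a_1,\dots,a_4$, not necessarily distinct. Put
\[ r=25s,\quad t=20r,\quad c=23r,\quad\theta=q^{-r},\quad\beta=q^{t-c}=\theta^3 . \]
We take $C_0$ large enough for the estimates below that involve $n$. We abbreviate $f(\spn X)$ to $f(X)$.

If $m$ vectors are drawn uniformly from a space of dimension $N$, then $\E\,q^{-\dim(\text{span})}\le q^{-m}+q^{-N}$. Indeed, the left side is the probability that a uniform functional vanishes on all of them. Let $z$ be uniform in $W^*$. Consider one or two independent uniform tuples $X_i$ from $V$, or from a fixed hyperplane, with $m<n$ entries in total. By (\ref{eq_H}) and $q'\ge q$,
\begin{equation}\label{eq_kill}
\Pr\Big[z\perp\sum_if(X_i)\Big]\le2q^{s-m}.
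\end{equation}

\emph{Step 1: Hyperplanes attached to functionals.}
For $z\in W^*$ and $X\in V^t$, let $S_z(X)$ be the indicator of $z\perp f(X)$. Denote its means by $\mu(z)$ and $\mu_H(z)$. Call $z$ \emph{regular} if $\mu(z)\le\theta^{-1}q^{-t}=\theta^{19}$. The zero functional is not regular. A hyperplane $H$ is a \emph{partner} of $z$ if $z$ is regular and $\mu_H(z)>\beta$. By part 2) of Lemma \ref{lem_exp}, each $z$ has at most $D=4\theta^{-7}$ partners.

Choose $Y\in V^c$ and $M$ at random as in Lemma \ref{lem_exp}, and put
\[ U=f(Y)+f(YM),\qquad E=\{z\in W^*:z\perp U\}. \]
By (\ref{eq_H}), $\dim U\le c+s$. Hence, for every choice of $Y$ and $M$,
\begin{equation}\label{eq_E}
|E|/|W^*|\ge q^{-1.001(c+s)}\ge q^{-c-2s}.
\end{equation}
Call $z\in E$ \emph{lost} if none of its partners contains $\spn Y$. For independent $z\in W^*$, $Y$ and $M$, the event that $z$ is in $E$ and is lost is covered by three cases.
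\begin{itemize}
\item \emph{$z$ is not regular.} By (\ref{eq_kill}), this case has probability at most
\[ \theta q^t\,\E[\mathbf 1_{z\perp f(Y)}\,\mu(z)]\le\theta q^t\cdot2q^{s-c-t}=2\theta q^{s-c}. \]
\item \emph{Some partner contains $\spn{YM}$ but not $\spn Y$.} The image of $M$ lies in a given hyperplane of $\F_q^c$ with probability at most $q^{-t}$. So this case has probability at most $Dq^{-t}\Pr[z\perp f(Y)]\le2\theta q^{s-c}$.
\item \emph{$z$ is regular and no partner contains $\spn{YM}$.} Let $S'_z(X)$ be $0$ if a partner of $z$ contains $\spn X$, and $S_z(X)$ otherwise. Part 3) of Lemma \ref{lem_exp} applies to $S'_z$. In this case $z\perp f(Y)$ and $S_z'(YM)=1$, so its probability is at most
\[ 3\theta\Pr[z\perp f(Y)]+2\theta\beta\,\E\mu(z)\le10\theta q^{s-c}. \]
\end{itemize}
By (\ref{eq_E}), the expected fraction of lost elements in $E$ is at most $14\theta q^{3s}$.

For each $z\in E$ that is not lost, choose a partner $\nu(z)$ containing $\spn Y$, making the same choice for proportional functionals. We regard $\nu(z)$ as a point of $V^*$.

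\emph{Step 2: The map $\nu$ preserves almost all lines.}
Call $(z_1,z_2)\in E^2$ \emph{good} if none of $z_1,z_2,z_1+z_2$ is lost, $\nu(z_1)\ne\nu(z_2)$, and $\nu(z_1+z_2)$ is on the line through $\nu(z_1)$ and $\nu(z_2)$.

Let $z_1,z_2$ be independent and uniform in $W^*$. The probability that $z_1,z_2,z_1+z_2$ have three linearly independent partners, one each, all containing $\spn Y$, is at most $D^3q^{-3c}$.

Let $p_H$ be the probability that $H$ is a partner of a uniform $z$. Then $\sum_Hp_H\le D$, and $\beta^2p_H\le\E\,\mu_H(z)^2\le2q^{s-2t}$ by (\ref{eq_kill}). So $z_1$ and $z_2$ have a common partner containing $\spn Y$ with probability at most
\[ q^{-c}\sum_Hp_H^2\le2D\beta^{-2}q^{s-c-2t}. \]
By (\ref{eq_E}), the expected fraction of pairs in $E^2$ that are not good is at most
\[ 42\theta q^{3s}+64\theta^2q^{4s}+8\theta^4q^{5s}\le44q^{-22s}. \]
Fix $Y$ and $M$ for which the fraction is at most this bound. Now $U$, $E$ and $b:=\spn Y$ are fixed.

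Call a quadruple in $E^4$ \emph{good} if every pair of its linear combinations with linearly independent coefficient vectors is good. For a uniform quadruple, each such pair is uniform in $E^2$. There are at most $q'^8\le q^9$ such pairs, so more than $99\%$ of the quadruples are good.

A good quadruple is linearly independent, since $0$ is lost. On its span, $\nu$ is injective on points and takes each line into a line. Hence $q'+1\le q+1$, and so $q'=q$. By Theorem \ref{thm_ft}, $\nu$ is induced on this span by an injective semilinear map, which we call a \emph{lift}.

\emph{Step 3: The map $\gamma$.}
Fix $z_1,z_2$ such that $(z_1,z_2,z,z')$ is good for at least $99\%$ of the pairs $(z,z')$. Fix a lift of $\nu$ on $\Pi=\spn{z_1,z_2}$, and let $\sigma$ be its field automorphism. For $z\in E$, at most one lift on $\Pi+\spn z$ extends it. Let $\Gamma_0(z)$ be the value of that lift at $z$, or $0$ if there is none.

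Then $\Gamma_0(\lambda z)=\sigma(\lambda)\Gamma_0(z)$ for all $\lambda$ and $z$. If $(z_1,z_2,z,z')$ is good, a lift on its span can be scaled to extend the fixed one, and so $\Gamma_0(z+z')=\Gamma_0(z)+\Gamma_0(z')$. By Theorem \ref{thm_blr}, an additive map $\Gamma:E\to V^*$ agrees with $\Gamma_0$ on at least $98\%$ of $E$. For each $\lambda\neq0$, the additive map $z\mapsto\Gamma(\lambda z)-\sigma(\lambda)\Gamma(z)$ vanishes on more than half of $E$, so it vanishes everywhere. Thus $\Gamma$ is semilinear.

Since $E^*=W/U$, there is a $\sigma^{-1}$-semilinear map $\gamma:V\to W$ such that
\[ z(\gamma v)=\sigma^{-1}\big((\Gamma z)(v)\big)\qquad(z\in E,\ v\in V). \]
By construction,
\begin{equation}\label{eq_key}
H_z:=\{v\in V:z(\gamma v)=0\}\ \text{ is a partner of $z$ for at least half of the $z\in E$.}
\end{equation}
From now on, $z$ is uniform in $E$. For $A\subseteq W$ we have $\Pr[z\perp A]=q^{-\delta(A,U)}$. By (\ref{eq_H}),
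\begin{equation}\label{eq_mod}
\delta(f(a)+f(a'),U)\ge\delta(a+a',b)-2s\qquad\text{for all }a,a'.
\end{equation}

\emph{Step 4: The kernel is small.}
Let $K=\gamma^{-1}(U)$ and $\kappa=\dim K$. Then $\ker\gamma\subseteq K\subseteq H_z$ for all $z\in E$. Let $X\in V^t$ and $X_0\in K^t$ be independent and uniform. Given their common coset of $K^t$, the tuples $X$ and $X+X_0$ are independent. Restricting to $X\in H_z^t$, and using (\ref{eq_key}) and the Cauchy--Schwarz inequality, we get
\[ \Pr[z\perp f(X)+f(X+X_0)]\ge\tfrac12q^{-t}\beta^2 . \]
By (\ref{eq_mod}), the left side is at most $q^{2s}$ times the probability that a uniform functional $\zeta$ on $V/b$ vanishes on $X$ and $X_0$. We have $\Pr[\zeta=0]\le q^{c-n}$ and $\Pr[\zeta\perp K]\le q^{c-\kappa}$. Therefore
\[ 3\theta^7\le\tfrac12\beta^2q^{-2s}\le q^{t+c-n}+q^{c-\kappa}+q^{-t}. \]
The first and last terms on the right are at most $\theta^7$. Hence $\kappa\le c+7r=O(s)$.

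\emph{Step 5: Random subspaces.}
Put $e(a)=\delta(\gamma(a),f(a)+U)$, and let $a=\spn X$ with $X$ uniform in $V^t$. By (\ref{eq_key}) and (\ref{eq_mod}),
\[ \tfrac12q^{-t}\beta\le\Pr[z\perp f(a)+\gamma(a)]=\E\,q^{-\delta(f(a),U)-e(a)}\le q^{2s-t}\,\E\,q^{-e(a)}+q^{t+c-n}. \]
The last term bounds the probability that $\delta(a,b)<t$. It follows that $\E\,q^{-e(a)}\ge2\theta^4$.

Let $\ell=\lceil n/4\rceil$. Apply part 1) of Lemma \ref{lem_exp} to the function $q^{-e(\spn X)}$, with $\ell$ in place of $c$. By Chebyshev's inequality, at least $99\%$ of the tuples $A\in V^\ell$ satisfy
\[ \E_N\,q^{-e(\spn{AN})}\ge\theta^4, \]
where $N:\F_q^t\to\F_q^\ell$ is a uniform injective linear map. Call these tuples \emph{typical}.

Let $A$ be typical, $x=\spn A$ and $a=\spn{AN}$. The image of $\gamma(x)$ in $W/(f(x)+U)$ has dimension $e(x)$. Let $j$ be the dimension of the image of $\gamma(a)$. A nonzero functional on the first image vanishes on the second with probability at most $q^{-t}$. Hence $\E\,q^{-j}\le q^{-t}+q^{-e(x)}$. Also $\delta(f(a),f(x))\le2s$ by (\ref{eq_H}), so $j\le e(a)+2s$. Thus
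\[ \theta^4\le q^{2s}\big(q^{-t}+q^{-e(x)}\big), \]
which gives $e(x)\le5r$. Since $\dim U=O(s)$, the span $x$ of a typical tuple satisfies
\begin{equation}\label{eq_in}
\delta(\gamma(x),f(x))=O(s).
\end{equation}

\emph{Step 6: All subspaces.}
By Lemma \ref{lem_hom} and (\ref{eq_sub}), if (\ref{eq_in}) holds for two subspaces, then it holds, with a larger constant, for their sum and their intersection.

Let $x=\spn{A_0}$ with $A_0\in V^\ell$ arbitrary, and let $A_1,A_2\in V^\ell$ be independent and uniform. With probability at least $0.96-q^{3\ell-n}>0$, the tuples $A_1,A_0+A_1,A_2,A_0+A_2$ are all typical and the subspaces $x,\spn{A_1},\spn{A_2}$ are independent. In that case
\[ x=\big(\spn{A_1}+\spn{A_0+A_1}\big)\cap\big(\spn{A_2}+\spn{A_0+A_2}\big), \]
so (\ref{eq_in}) holds for $x$. Every subspace is a sum of four subspaces of dimension at most $\ell$, so (\ref{eq_in}) holds for all $x$. By Step 4, $\dim f(x)-\dim\gamma(x)\le s+\kappa=O(s)$. Now (\ref{eq_d}) gives $f(x)\approx\gamma(x)$.

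Finally, let $w$ be a complement of $\ker\gamma$. Then $\gamma$ induces an isometry of $[\hat0,w]$ onto $[\hat0,\gamma(w)]$, and $\gamma(a\cap w)\approx\gamma(a)$ for all $a$.
\end{IEEEproof}

We now remove the assumption on $f(\hat0)$.

\begin{theorem}\label{thm_proj}
There is an absolute constant $C$ with the following property. Let $V,W$ be finite-dimensional spaces over the same finite field, and let $s\ge1$. Then every $s$-transform $f:\Sub(V)\to\Sub(W)$ is $Cs$-close to a puncturing.
\end{theorem}
\begin{IEEEproof}
Let $n=\dim V$. If $n=O(s)$, take $w=\hat0$ and $\iota(\hat0)=f(\hat0)$. So assume that $n/s$ is large. Put $u=f(\hat0)$, $v=f(\hat1)$ and $m=u\wedge v$. For $y=f(a)$, put $y_0=(y\wedge u)\vee(y\wedge v)$. By modularity,
\[ \tfrac12\big(d(u,y)+d(y,v)-d(u,v)\big)=\big(h(y)-h(y_0)\big)+\big(h(m)-h(y\wedge m)\big)\ge d(y,y_0\vee m). \]
The left side is at most $3s/2$, since $d(\hat0,a)+d(a,\hat1)=d(\hat0,\hat1)$. Hence $f(a)\approx f_1(a)\vee f_2(a)$, where
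\[ f_1(a)=(f(a)\wedge u)\vee m\in[m,u],\qquad f_2(a)=(f(a)\wedge v)\vee m\in[m,v]. \]
Let $n_1,n_2$ be the heights of these intervals, so that $|n_1+n_2-n|\le s$. The fibres of $(f_1,f_2)$ have diameter $O(s)$. By (\ref{eq_count}), $n^2\le n_1^2+n_2^2+O(sn)$. Thus $n_1n_2=O(sn)$, and one of $n_1,n_2$ is $O(s)$.

If $n_1=O(s)$, then $f(a)\approx f_2(a)$ and $f_2(\hat0)=m$. Apply Proposition \ref{prop_core} to $f_2$. If $n_2=O(s)$, then $f(a)\approx f_1(a)$ and $f_1(\hat0)=u$. Apply it to $f_1$, identifying $[m,u]$ in the reverse order with $\Sub((u/m)^*)$.
\end{IEEEproof}

\begin{corollary}\label{cor_drop}
Let $V,W$ be finite-dimensional $\F_q$-spaces with $\dim W\le\dim V$, and let $s\ge1$. Suppose that $f:\Sub(V)\to\Sub(W)$ preserves order and that $d(f(a),f(b))\ge d(a,b)-s$ for all $a,b$. Then $f$ is $O(s)$-close to a puncturing.
\end{corollary}
\begin{IEEEproof}
The hypothesis for the pairs $(\hat0,a)$ and $(a,\hat1)$ gives $|h(f(a))-h(a)|\le s$. Since $f(a)\vee f(b)\le f(a\vee b)$, it follows that $d(f(a),f(b))\le d(a,b)+4s$. Now apply Theorem \ref{thm_proj}.
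\end{IEEEproof}

\section{Geometric Modular Lattices}\label{sec_gen}

A lattice may have arbitrarily many factors, so an error of order $s$ in each factor would be too much. We need to split $f$ into maps between factors whose errors \emph{add up} to a quantity of order $s$. The next lemma is used for this.

\begin{lemma}\label{lem_prod}
Let $f:\prod_iL_i\to\prod_iL_i'$ satisfy $\sum_{i\in T}d(f(x)_i,f(y)_i)\le s$ whenever $x$ and $y$ agree on the set $T$ of coordinates. Let $\mu_i$ be a probability distribution on $L_i$. Then there is a product map $\phi=\prod_i\phi_i$ such that $\E\,d(f(x),\phi(x))\le5ks$ whenever $k\ge1$ and the coordinates $x_i$ are independent, with laws at most $k\mu_i$.
\end{lemma}
\begin{IEEEproof}
Let $y$ have law $\prod\mu_i$, let $T$ be a uniformly random set of coordinates, and obtain $y'$ by resampling $y$ outside $T$. Put $\eta_i=\E[d(f(y)_i,f(y')_i)\mid i\in T]$. Then $\sum_i\eta_i\le2s$.

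Given $i\in T$, the set $T^c\cup\{i\}$ has the same law as $T$. Resampling outside $T$ and then outside $T^c\cup\{i\}$ resamples every coordinate except $i$. This moves $f(y)_i$ by at most $2\eta_i$ on average. Let $\phi_i(a)$ minimize $\E[d(f(y)_i,\cdot)\mid y_i=a]$, and let it be arbitrary if $\mu_i(a)=0$. Then $\E\,d(f(y),\phi(y))\le\sum_i2\eta_i\le4s$.

Now let $x$ be as in the statement. We can couple it with $y$ so that they agree on a random set $T$ that is independent of $x$ and contains each coordinate with probability $1/k$. Then
\[ \tfrac1k\,\E\,d(f(x),\phi(x))=\E\sum_{i\in T}d(f(x)_i,\phi_i(x_i))\le s+\E\,d(f(y),\phi(y))\le5s. \]
\end{IEEEproof}

\begin{definition}
For a geometric modular lattice $L$, let $k(L)$ be the largest cardinality of an irreducible factor of height two. If there is no such factor, put $k(L)=2$.
\end{definition}

\begin{theorem}\label{thm_main}
There is an absolute constant $C$ with the following property. Let $L,L'$ be finite geometric modular lattices, and let $s\ge1$. Then every $s$-equivalence $f:L\to L'$ is $C\,k(L)\,s$-close to a puncturing.
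\end{theorem}
\begin{IEEEproof}
Let $k=k(L)$, and let $g$ be an approximate inverse of $f$. Write $L=\prod_{i\in I}L_i$ and $L'=\prod_{j\in J}L'_j$ with irreducible factors. The \emph{weight} of a set of indices is the total height of its factors. For a set $T$ of indices, let $e_T$ be the central element that equals $\hat1$ exactly on $T$.

\emph{Step 1: Normalization.}
If $y$ is a complement of $f(\hat0)$, then $d(y,f(\hat0))$ is the height of $L'$. Hence $g(y)\approx\hat1$ and $y\approx f(\hat1)$. By Lemma \ref{lem_cen}, $f(\hat0)\approx e_{J_0}$ for some $J_0\subseteq J$. Reverse the order of the factors in $J_0$. This changes neither the metric nor the intervals, and $L'$ remains geometric modular. We may therefore assume that $f(\hat0)\approx\hat0$. Lemma \ref{lem_hom} now applies to both $f$ and $g$.

\emph{Step 2: Matching the factors.}
Let $T\subseteq I$, and let $y$ be a complement of $f(e_T)$. Then $g(y)\wedge e_T\approx\hat0$ and $g(y)\vee e_T\approx\hat1$. Hence $g(y)\approx e_{I\setminus T}$ and $y\approx f(e_{I\setminus T})$. By Lemma \ref{lem_cen}, $f(e_T)\approx e_{\pi(T)}$ for some $\pi(T)\subseteq J$. In the same way, $g$ takes central elements to within $O(s)$ of central elements. So every subset of $J$ differs from some $\pi(T)$ by weight $O(s)$.

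Up to weight $O(s)$, the map $\pi$ preserves unions, intersections, the empty set and the full set, and therefore symmetric differences. This is the situation of \cite{Farah}, and we argue directly. Regard $\pi$ as a map $\F_2^I\to\F_2^J$. Let $\varepsilon_j$ be the fraction of pairs on which its coordinate $\pi_j$ is not additive. The weighted sum of the $\varepsilon_j$ is $O(s)$. By Theorem \ref{thm_blr}, $\pi_j$ differs from a linear function on a fraction at most $6\varepsilon_j$ of its domain; for $\varepsilon_j\ge1/6$ this is trivial. So $\pi$ is within weight $O(s)$ of a linear map on average. Writing $T=R+(T+R)$ with $R$ uniform shows that the same holds for every $T$. Replace $\pi$ by this linear map, so that $\pi_j(T)=|T\cap S_j|\bmod2$ for some $S_j\subseteq I$.

If $|S_j|\ge2$, then $\pi_j(A\cap B)-\pi_j(A)\pi_j(B)$ is a nonzero bilinear form, so it is nonzero for at least a quarter of the pairs $(A,B)$. If $S_j=\emptyset$, then $j\notin\pi(I)$. Hence the indices with $|S_j|\ne1$ have total weight $O(s)$.

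Put $J_i=\{j:S_j=\{i\}\}$. List each $J_i$ by decreasing height, and let $J'$ consist of the second, fourth, sixth, \dots\ members of all these lists. Each $\pi(T)$ contains all or none of $J_i$. So it differs from $J'$ by at least the weight of $J'$, and that weight must be $O(s)$. Consequently the members of the lists other than the first ones have total weight $O(s)$. The set $T_0=\{i:J_i=\emptyset\}$ also has weight $O(s)$, because $\pi(T_0)$ has.

Delete all these exceptional factors. That is, fix the coordinates in $T_0$ at $\hat0$, and keep only the first member of each nonempty $J_i$. This changes $s$, and the bound in the conclusion, by $O(s)$. We may thus assume that $I=J$ and $f(e_T)\approx e_T$ for all $T$. If $x$ and $y$ agree on $T$, then
\[ f(x)\wedge e_T\approx f(x\wedge e_T)=f(y\wedge e_T)\approx f(y)\wedge e_T . \]
So the hypothesis of Lemma \ref{lem_prod} holds with $O(s)$ in place of $s$.

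\emph{Step 3: Splitting the map.}
If $L_i$ has height at least three, take $\mu_i$ from Lemma \ref{lem_poly}. Otherwise let $\mu_i$ be uniform. Let $\phi$ be given by Lemma \ref{lem_prod}.

For $x\in L$, write $x=p(x^1,\dots,x^{40})$ with random $x^j$, chosen independently in the different factors. In a factor of height at least three, use Lemma \ref{lem_poly}. In the other factors, take $x^j_i=x_i$. In both cases $x_i^j$ has law at most $k\mu_i$. By Lemmas \ref{lem_hom} and \ref{lem_prod},
\[ \E\,d\big(f(x),p(\phi(x^1),\dots,\phi(x^{40}))\big)=O(ks). \]
The $i$th coordinate of $p(\phi(x^1),\dots,\phi(x^{40}))$ is a random element $Q$ whose law depends only on $i$ and $x_i$. Let $f_i(x_i)$ minimize $\E\,d(Q,\cdot)$. By the triangle inequality, $d(y,f_i(x_i))\le2\,\E\,d(y,Q)$ for every $y\in L_i'$. Hence $f$ is everywhere within $O(ks)$ of the product map $\prod_if_i$.

Let $s_i\ge0$ be the least integer such that $f_i$ is an $s_i$-equivalence with $h(f_i(\hat0))\le s_i$. Four quantities are additive over the factors of a product map: the largest increase of a distance, the largest decrease of a distance, the largest distance from the image, and the height of the image of $\hat0$. Therefore
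\[ \sum_is_i=O(ks). \]
It remains to show that each $f_i$ is $O(s_i)$-close to a puncturing, since the product of the puncturings and isometries then proves the theorem.

\emph{Step 4: A single factor.}
Let $n$ be the height of $L_i$. If $s_i=0$, then $f_i$ is a surjective isometry, and we take $w=\hat1$. If $s_i\ge1$ and $n=O(s_i)$, we take $w=\hat0$.

In the remaining case $n/s_i$ exceeds a large absolute constant. By Theorem \ref{thm_str}, $L_i=\Sub(\F_q^n)$ and $L_i'=\Sub(\F_{q'}^{n'})$, where $n'=n+O(s_i)$. The fibres of $f_i$ and of its approximate inverse have diameter $O(s_i)$. So (\ref{eq_count}) gives $\log q'/\log q=1+O(s_i/n)$. If $q'<q$, then Proposition \ref{prop_core}, applied to the approximate inverse, gives a contradiction. Hence $q\le q'\le q^{1.001}$, and Proposition \ref{prop_core} applies to $f_i$.
\end{IEEEproof}

Let $s(L,L')$ be the least $s$ for which there is an $s$-equivalence $L\to L'$. It is within a constant factor of the Gromov--Hausdorff distance between $L$ and $L'$ \cite[Section 7.3]{BBI}. Let $t(L,L')$ be the least $t$ such that $L$ and $L'$ can be made isometric by puncturing each of them by at most $t$ dimensions.

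\begin{corollary}\label{cor_GH}
For finite geometric modular lattices $L$ and $L'$,
\[ \tfrac12\,s(L,L')\le t(L,L')=O\big(k(L)\,s(L,L')\big). \]
In particular, if $q\ne q'$ and $n\ge3$, then $s(\Sub(\F_q^n),\Sub(\F_{q'}^{n}))$ is at least a positive absolute constant times $n$.
\end{corollary}
\begin{IEEEproof}
Puncturing $L$ and then applying the isometry onto the punctured $L'$ gives a $2t(L,L')$-equivalence. The upper bound is trivial if $s(L,L')=0$. Otherwise it follows from Theorem \ref{thm_main}, because every interval of $L'$ is isomorphic to one of the form $[\hat0,w']$.

For the last statement, isometric lattices have the same height and the same cardinality. For $m\ge2$, the lattices $\Sub(\F_q^m)$ and $\Sub(\F_{q'}^m)$ have different cardinalities. So at least $n-1$ dimensions must be punctured.
\end{IEEEproof}

\section{Conclusion}
We have shown that puncturing, up to isometry and a proportional error, accounts for every nearly surjective map between finite geometric modular lattices that changes distances by a bounded amount. The constant of proportionality depends only on the irreducible factors of height two. For lattices of subspaces over one finite field it is absolute, and near-surjectivity is not needed. We have not tried to make the constants small.

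Three questions remain open. We do not know whether the factor $k(L)$ in Theorem \ref{thm_main} can be removed; it enters only because Lemma \ref{lem_poly} needs height at least three. We do not know whether Corollary \ref{cor_drop} holds for maps that do not preserve order. Finally, the proof of Proposition \ref{prop_core} counts functionals, so it does not apply to infinite fields, although its bound is independent of $q$.

\end{document}
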